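# Sharp Limits of Möbius Positional Encodings for Universally Consistent Hyperbolic Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Several hyperbolic Transformers attach a trainable positional encoding $E$ to the input $X$ by the Möbius sum $X\oplus E$. We determine how large $E$ must be for universal consistency on sequences of length $L$. We assume unmasked attention, an encoding added once, and tokens ranging over the ball $\|x\|<M$ inside the unit Poincaré ball of dimension $d\ge2$. Although hyperbolic volume grows exponentially, the required hyperbolic radius is linear in $L$ in every fixed dimension. When the dimension is free, there is a phase transition at $M=\sin(\pi/8)$: the radius is bounded below this value, $\frac16\log L+O(1)$ at it, and linear in $L$ above it. We find this optimal radius up to an additive constant for an infinite sequence of values of $M$, including $M=1/2$, and for all $M\ge0.787$. The main tool is a linear programming bound that is asymptotically attained by stacked regular simplices. In fixed dimension, we also show that encodings of large radius $\rho$ let the best network explain only a fraction $\Theta(\min\{1,\rho/L\})$ of the variance when it copies independent uniform tokens from the previous position. Reversing the sum to $E\oplus X$ lowers the required radius to $O(\log L)$.

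## 1 Introduction

Unmasked self-attention commutes with permutations of the tokens. Universal approximation theorems remove this symmetry with a positional encoding that moves the tokens at different positions into disjoint regions [2, 3]. A recent study of universal consistency [1] carries this device to the Poincaré ball. It considers predictors $f(X\oplus E)$ with a trainable and unrestricted $E$, and lets the tokens approach the boundary.

The size of $E$ matters in this geometry. A point of radius $\rho$ lies within $2e^{-2\rho}$ of the boundary, and the usual numerical safeguard keeps all points at radius below about $6.1$ [9]. One might expect such a radius to accommodate exponentially many positions, or arbitrarily many in high dimension. The first expectation fails for every token bound $M$, and the second fails once $M>\sin(\pi/8)$. The reason is that $x\mapsto x\oplus p$ is not an isometry. Its images pack like subsets of a cylinder, whose volume grows linearly.

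**Contributions.** For unmasked networks with tokens in a ball and $d\ge2$, we prove the following.

1. A universally consistent estimator with encodings of radius at most $\rho$ exists if and only if $\rho$ is at least a packing radius $\rho_d(L,M)$. One head of size one and one hidden unit per block then suffice (Theorem 1).
2. **For $M>\sin(\pi/8)$, this radius is linear in $L$ regardless of the dimension.** The threshold is sharp. We determine the growth at the threshold, and the exact slope for infinitely many $M$ (Theorem 2).
3. In fixed dimension, we give matching bounds on the variance explained in a copying task (Theorem 3). We also show that reversing the Möbius sum reduces the radius exponentially (Proposition 4).

The lower bounds hold for every permutation-equivariant network placed after the encoding, so depth, width and sample size cannot overcome them.

## 2 Related Works

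**Positional Encodings and Universality.** Yun et al. [2] prove Euclidean universality with two heads of size one and four hidden units, using encodings that separate the positions. Cheng et al. [3] give general sufficient conditions based on the flow viewpoint of [4]. Our approximation lemma adapts these ideas to Möbius residuals. Known limitations of encodings concern relative encodings [5] and floating-point arithmetic [6]. Our obstruction concerns trainable absolute encodings in exact arithmetic.

**Hyperbolic Networks.** Ganea et al. [7] introduced biases added on the right by Möbius addition. This order is used for positional encodings in [1] and in the vision and graph models of [10, 11]. Guo et al. [8] and Ermolov et al. [9] restrict the radius to stabilize training. We know of no earlier lower bound on the radius that Möbius encodings require.

**Packing Bounds.** Rankin [12] bounded the number of unit vectors with pairwise obtuse angles independently of the dimension. We use the positive definite function method of Delsarte, Goethals and Seidel [13] and of Cohn and Elkies [14], including a one-dimensional extremal function from [14]. Salmon [15] develops related bounds for fibered Euclidean packings. The new step here is Lemma 8, which couples radii to directions without loss.

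## 3 The Set-up

We normalize the curvature parameter to $c=1$. For general $c>0$, multiply $M$ and all radii by $\sqrt c$. Throughout, $d,L\ge2$ and $0<M<1$.

| Notation | Description |
|---|---|
| $\mathbb D$ | Open unit ball of $\mathbb R^d$ |
| $a(x)=\operatorname{artanh}\lVert x\rVert$ | Radius of $x$, normalized as in [1] |
| $\log_0x=a(x)\,x/\lVert x\rVert$ | Logarithmic map, with inverse $\exp_0$ |
| $K=\{x:\lVert x\rVert<M\}$ | Token domain |
| $R=\operatorname{artanh}M$ | Radius of $K$ |

Möbius addition is
$$x\oplus p=\frac{(1+2\langle x,p\rangle+\|p\|^2)x+(1-\|x\|^2)p}{1+2\langle x,p\rangle+\|x\|^2\|p\|^2}.\tag{1}$$

### 3.1 A Motivating Example

Let $\xi,\zeta$ be orthonormal, and encode two positions by $p=\tanh(a)\xi$ and $-p$. These points move arbitrarily far apart as $a$ grows. Yet the tokens $x_\pm=\frac12\tanh(2a)(\zeta\mp\xi)$ have norm below $1/\sqrt2$, and Lemma 5 gives
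$$x_+\oplus p=x_-\oplus(-p)=\tanh(a)\zeta .$$
On this input, every unmasked Transformer returns the same output at both positions.

### 3.2 Preliminaries on Hyperbolic Transformers

Operations on $X\in\mathbb D^L$ act column by column. Write $U=\log_0X$. A block of [1] applies the following two maps in turn:
$$X\mapsto X\oplus\exp_0\Big[\sum_{j=1}^hW_f^jW_v^jU\,\operatorname{softmax}\big((W_k^jU)^\top W_q^jU\big)\Big],$$
$$X\mapsto\big(X\oplus\exp_0[W_2\operatorname{ReLU}(W_1U+l_1\mathbf 1^\top)]\big)\oplus\exp_0(l_2\mathbf 1^\top).$$
There are $h$ heads of size $s$, and $r$ hidden units. Let $\mathcal T^{h,s,r}$ be the set of finite compositions of blocks. Its members are *equivariant*, meaning that they commute with permutations of the columns.

A distribution is *admissible* if $X\in K^L$ and the response $Y$ lies in a compact subset of $\mathbb D^L$. As in [1], the risk is
$$\mathcal E(f)=\mathbb E\sum_{i=1}^L\|\log_0f(X)_i-\log_0Y_i\|^2 .$$
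Its infimum over measurable $f$ is $\mathcal E^*$. An estimator $f_t$ built from $t$ i.i.d. samples is *strongly universally consistent* if $\mathcal E(f_t)\to\mathcal E^*$ almost surely for every admissible distribution.

### 3.3 Encodings of Bounded Radius

For $E=(p_1,\dots,p_L)$, define
$$\mathcal T^{h,s,r}_\rho=\{X\mapsto f(X\oplus E):f\in\mathcal T^{h,s,r},\ \max_ia(p_i)\le\rho\}.$$
The class in [1] is the union of these over $\rho$. Let $\mathcal G_\rho$ be the larger class in which $f$ may be any equivariant Borel map. Finally, set
$$\rho_d(L,M)=\min\big\{\max_ia(p_i):K\oplus p_1,\dots,K\oplus p_L\text{ are pairwise disjoint}\big\}.$$
Appendix A shows that the minimum exists and is at most $2R(L-1)$.

## 4 Theoretical Analysis

We first show that the packing radius is exactly the threshold for consistency.

**Theorem 1.**

*(i) If $\rho\ge\rho_d(L,M)$, then for every $(h,s,r)\ge(1,1,1)$ there is a strongly universally consistent estimator with values in $\mathcal T_\rho^{h,s,r}$.*

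*(ii) Suppose $\rho<\rho_d(L,M)$. Let $X$ be uniform on $K^L$, and let $Y=y$ be constant with $\gamma=\min_{i\ne j}\|\log_0y_i-\log_0y_j\|>0$. Then $\inf_{\mathcal G_\rho}\mathcal E>0=\mathcal E^*$. Moreover, every $f\in\mathcal G_\rho$ satisfies $\|\log_0f(X)_i-\log_0y_i\|\ge\gamma/2$ for some $X\in K^L$ and some $i$.*

*Proof.* See Appendix B.

Our main theorem evaluates this radius. Put $M_*=\sin(\pi/8)\approx0.383$.

**Theorem 2.**

*(a) If $M<M_*$, there is $C=C(M)$ such that $\rho_d(L,M)\le C$ whenever $d\ge C\log L$.*

*(b) If $M=M_*$, then $\inf_{d\ge2}\rho_d(L,M)=\frac16\log L+O(1)$.*

*(c) If $M_*<M\le1/\sqrt2$, define $m\ge2$ and $\lambda>0$ by*
$$m=1-\frac1{\cos(4\arcsin M)},\qquad\cosh\frac\lambda2=\frac{\cos(\pi/8)}{\sqrt{1-M^2}}.$$
*Then, for all $d,L\ge2$,*
$$\rho_d(L,M)\ge\lambda\Big(\frac Lm-1\Big).\tag{2}$$
*For $d\ge\lfloor m\rfloor\lceil2R/\lambda\rceil$, also $\rho_d(L,M)\le\lambda L/\lfloor m\rfloor+O_M(1)$.*

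*(d) If $M>1/\sqrt2$, define $\kappa>0$ by $\cosh\kappa=M^2/(1-M^2)$. Then, for all $d,L\ge2$,*
$$\kappa(L-1)\le\rho_d(L,M)\le\max\{\kappa,R\}\,L+O_M(1).$$
*Here $\kappa\ge R$ exactly when $M^2\ge(\sqrt5-1)/2$.*

*Proof.* See Appendix C.

**Interpretation of Theorem 2.** Every integer $m\ge2$ occurs for exactly one $M$ in part (c), and at these values (2) is sharp up to an additive constant. For example, $M=1/2$ gives $m=3$ and $\lambda\approx0.727$, and equilateral triangles stacked at spacing about $\lambda$ are optimal in this sense. In the regime $M\to1$ considered in [1], each further position costs a radius $\kappa\sim\log\frac1{1-M}$, whatever the dimension.

Theorem 1(ii) gives a dimension-free uniform error, but its gap in mean squared error may depend on $d$. In fixed dimension, the loss in mean squared error is nearly total once $L$ is much larger than $1+\rho$.

**Theorem 3.** *Let $X$ be uniform on $K^L$, let $Y_i=X_{i-1}$ with cyclic indices, and put $\sigma^2=\mathbb E\|\log_0X_1\|^2$. There is $C=C(d,M)$ such that, for all $L\ge2$, $\rho\ge0$ and $(h,s,r)\ge(1,1,1)$,*
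$$\sigma^2\min\Big\{L,\frac\rho{2R}-2\Big\}\le L\sigma^2-\inf_{\mathcal T_\rho^{h,s,r}}\mathcal E\le L\sigma^2-\inf_{\mathcal G_\rho}\mathcal E\le C(1+\rho).$$
*In particular, $\rho_d(L,M)=\Theta(L)$ as $L\to\infty$ for every fixed $d$ and $M$.*

*Proof.* See Appendix D.

Here the Bayes risk is zero and the zero predictor has risk $L\sigma^2$. Thus, for fixed $d$, $M$ and $\rho$, the fraction of variance that any such network explains tends to zero with $L$. The order of the Möbius sum is responsible.

**Proposition 4.** *Theorem 1 also holds for the encoding $E\oplus X$, with the packing radius $\rho_d^{\rm left}$ of the sets $p_i\oplus K$. This radius satisfies*
$$\rho_d^{\rm left}(L,M)=\frac{\log L}{2(d-1)}+O_{d,M}(1).$$
*For every $M<1$, it is at most a constant $C(M)$ once $d\ge C(M)\log L$.*

*Proof.* See Appendix E.

For comparison, packing $L$ equal Euclidean balls needs radius $\Theta(L^{1/d})$. In fixed dimension, $X\oplus E$ is therefore less efficient than Euclidean addition, while $E\oplus X$ is exponentially more efficient.

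**Remark (Relation to [1]).** We use the model of [1] but none of its lemmas. Its Lemma 15 conjugates a Euclidean network by $\exp_0$. This need not produce a Möbius network, since $\exp_0(u+v)\ne\exp_0u\oplus\exp_0v$ in general. Lemma 7 below proves approximation for the Möbius architecture directly.

**Outline of the proofs.** An exact formula reduces disjointness to a condition on the radial gap and the angle between two encodings. Above $M_*$, encodings of equal radius must form obtuse angles, while those with distant radii may have positive inner products. We weight the Gram matrix of their directions by a function of the radial gap that is both nonnegative and positive definite. The weight is chosen so that Poisson summation gives (2).

## 5 Numerical Consequences

A common safeguard clips Poincaré vectors to norm $1-10^{-5}$ [9], which corresponds to $\rho\approx6.103$. With the encodings clipped in this way, Theorems 1 and 2 give the following necessary conditions for universal consistency. They hold in every dimension $d\ge2$, even if all other arithmetic is exact.

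| Token bound $M$ | $1/2$ | $1/\sqrt2$ | $\tanh1$ | $0.9$ |
|---|---|---|---|---|
| Necessary condition | $L\le28$ | $L\le9$ | $L\le8$ | $L\le3$ |

## 6 Conclusion & Future Works

Universal consistency with the encoding $X\oplus E$ is equivalent to a packing condition that is much more restrictive than hyperbolic volume suggests. Two remedies follow: add the encoding on the left, or keep the token bound below $\sin(\pi/8)$ and use dimension at least $C(M)\log L$.

Our lower bounds do not cover finite vocabularies, causal masks, or encodings supplied at several layers. The exact slope remains open for nonintegral $m$ and for $1/2<M^2<(\sqrt5-1)/2$. So does the dependence on $d$ in Theorem 3.

# Appendix

## A Geometry of Right Möbius Translations

For $z\in\mathbb D$, introduce the hyperboloid coordinates
$$\hat z=\frac{2z}{1-\|z\|^2},\qquad z_0=\sqrt{1+\|\hat z\|^2}=\frac{1+\|z\|^2}{1-\|z\|^2}.$$
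Then $\|\hat z\|=\sinh2a(z)$ and $z_0=\cosh2a(z)$. The origin may be assigned any direction. The first assertion below is a coordinate form of the right cancellation law for gyrogroups [16].

**Lemma 5.** *The map $x\mapsto x\oplus p$ is a diffeomorphism of $\mathbb D$ with inverse*
$$\psi_p(z)=\frac{\hat z-\hat p}{z_0+p_0}.$$
*If $p$ and $z$ have radii $a$ and $b$ and form an angle $\phi$, then*
$$\|\psi_p(z)\|^2=\cos^2\tfrac\phi2\,\tanh^2(a-b)+\sin^2\tfrac\phi2\,\tanh^2(a+b).\tag{3}$$

*Proof.* Let $z=x\oplus p$, and let $D$ be the denominator in (1). Expanding gives $1-\|z\|^2=(1-\|x\|^2)(1-\|p\|^2)/D$. Hence
$$\hat z=\hat p+kx,\qquad k=\frac{2(1+2\langle x,p\rangle+\|p\|^2)}{(1-\|x\|^2)(1-\|p\|^2)}=z_0+p_0,$$
so $\psi_p(x\oplus p)=x$.

The map $\psi_p$ takes values in $\mathbb D$. It is also injective: $\psi_p(z)=x$ forces $\hat z=\hat p+kx$ with $k=p_0+\sqrt{1+\|\hat p+kx\|^2}$, and the right side is a contraction in $k$. So the two smooth maps are mutually inverse.

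For (3), write
$$\|\hat z-\hat p\|^2=\cos^2\tfrac\phi2(\sinh2a-\sinh2b)^2+\sin^2\tfrac\phi2(\sinh2a+\sinh2b)^2$$
and use $(\sinh2a\pm\sinh2b)/(\cosh2a+\cosh2b)=\tanh(a\pm b)$. ∎

Equation (3) implies
$$|a(x\oplus p)-a(p)|\le a(x).\tag{4}$$
Thus encodings of radii $0,2R,\dots,2R(L-1)$ give disjoint sets. Since $K\oplus p=\{z:\|\psi_p(z)\|<M\}$, disjointness is a closed condition on the encodings. By compactness, the minimum defining $\rho_d$ is attained.

For a radial gap $\ell\in\mathbb R$ and an angle $\theta\in[0,\pi]$, put
$$\Delta(\ell,\theta)=1-\frac{\cos^2(\theta/4)}{\cosh^2(\ell/2)}.$$
This function increases with $|\ell|$ and with $\theta$.

**Lemma 6.** *Let $p,p'$ have radii $a,a'$ and form an angle $\theta$.*

*(i) If $K\oplus p$ and $K\oplus p'$ are disjoint, then $\Delta(a-a',\theta)\ge M^2$.*

*(ii) If $\Delta(a-a',\theta)\ge M^2+4e^{2R-4\min\{a,a'\}}$, then they are disjoint.*

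*Proof.* (i) Take $z$ of radius $(a+a')/2$ at angle $\theta/2$ from both encodings, which is possible because $d\ge2$. Bound $\tanh^2(a+b)$ by $1$ in (3). Both $\|\psi_p(z)\|^2$ and $\|\psi_{p'}(z)\|^2$ are then at most $\Delta(a-a',\theta)$. By disjointness, one of them is at least $M^2$.

(ii) Put $\varepsilon=4e^{2R-4\min\{a,a'\}}$ and $\Lambda(\ell,\phi)=\cos^2(\phi/2)/\cosh^2\ell$. Suppose a common point has radius $b$ and angles $\phi,\phi'$ to $p,p'$. By (4), $b>a-R$, so $\cosh^{-2}(a+b)\le\varepsilon$. Now (3) gives $\Lambda(a-b,\phi)>1-M^2-\varepsilon$. The same bound holds for $\Lambda(b-a',\phi')$.

The function $\Lambda$ is log-concave on $\mathbb R\times[0,\pi]$ and decreasing in $\phi$. Since $\theta\le\phi+\phi'$, taking the midpoint gives $\Lambda(\frac{a-a'}2,\frac\theta2)>1-M^2-\varepsilon$. This contradicts the hypothesis. ∎

## B Detailed Proof of Theorem 1

### B.1 Step 1: Universal Approximation with Möbius Residuals

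In this step we identify $\mathbb D$ with $\mathbb R^d$ through $\log_0$. Möbius addition becomes $u\boxplus v=\log_0(\exp_0u\oplus\exp_0v)$. This is ordinary addition on each line through the origin, and $\|u\boxplus v\|\le\|u\|+\|v\|$ by (4).

**Lemma 7.** *Let $\mu$ be a compactly supported probability measure on $(\mathbb R^d)^L$. Every bounded equivariant Borel map $g$ lies in the $L^2(\mu)$ closure of $\mathcal T^{1,1,1}$.*

*Proof.* We may replace $\mu$ by its average over permutations, which dominates $\mu/L!$. Approximating $g$ by a compactly supported continuous map and symmetrizing, we may also assume that $g$ is uniformly continuous. Fix an open ball $B$, centred at $0$ and of radius $b$, that contains the unit neighbourhoods of all columns of $\operatorname{supp}\mu$ and of all values of $g$.

Let $\mathcal C$ be the closure of $\mathcal T^{1,1,1}$ under locally uniform convergence. It is closed under composition. Either half of a block can be made the identity by setting its weights to zero.

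*Tokenwise flows.* The map $v\mapsto u\boxplus v$ is a diffeomorphism, because left Möbius translations are hyperbolic isometries [16]. Hence $u\boxplus v=u+J(u)v+O(\|v\|^2)$ locally uniformly, with $J$ smooth and invertible.

Let $V$ be a smooth vector field compactly supported in $B$. Finite ReLU networks are uniformly dense in the continuous maps on a compact set [17]. On any prescribed large ball we can therefore arrange $\|JN-V\|\le\varepsilon$, where
$$N(u)=\sum_kv_k\operatorname{ReLU}(\langle w_k,u\rangle+b_k).$$
Applying the blocks $u\mapsto u\boxplus n^{-1}v_k\operatorname{ReLU}(\langle w_k,u\rangle+b_k)$ in turn gives $u+n^{-1}J(u)N(u)+O(n^{-2})$. Repeat this $n$ times. By the discrete Grönwall inequality, the result is within $e^{\operatorname{Lip}V}(\varepsilon+O(1/n))$ of the time-one flow of $V$. So this flow, applied to every token, belongs to $\mathcal C$.

Compositions of these flows can send any finite family of disjoint closed cubes or points in $B$ into any prescribed nonempty open subsets of $B$. Indeed, the centres can be moved one at a time along paths that avoid the other points, because $d\ge2$. Before doing so, contract each cube sufficiently towards its centre.

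*One attention layer.* Fix a unit vector $\xi$ and put $\beta=1/\sqrt2$. A head of size one with zero keys and queries realizes
$$A(U)_i=u_i\boxplus\Big(\beta\sum_j\langle u_j,\xi\rangle\Big)\xi .$$
Choose disjoint closed cubes $Q_1,\dots,Q_n\subset B$ such that all columns of $U$ lie in their union with probability at least $1-\varepsilon$, and $g$ varies by at most $\varepsilon$ on each product of cubes. To obtain them, take a fine grid whose faces have zero mass under every marginal of $\mu$, and shrink its cells slightly.

Put $\tau_k=\eta(L+1)^k$, with $\eta>0$ so small that $(L+1)\tau_n<b$. For $(k_1,\dots,k_L)\in[n]^L$, consider the point
$$\Big(\tau_{k_i}+\beta\sum_j\tau_{k_j}\Big)\xi .$$
Since $\beta$ is irrational, this point determines both $k_i$ and $\sum_j(L+1)^{k_j}$. The latter determines the multiset of the $k_j$. By equivariance, the point therefore determines the $i$th column of $g$ at the centres of $Q_{k_1},\dots,Q_{k_L}$.

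Choose a composition of flows $\Psi$ that sends each such point to within $\varepsilon$ of that column. Then choose another, $\Phi$, that sends each $Q_k$ into a sufficiently small neighbourhood of $\tau_k\xi$. On every product of cubes, each column of $\Psi\circ A\circ\Phi\in\mathcal C$ is within $3\varepsilon$ of the corresponding column of $g$. On all of $\operatorname{supp}\mu$, its columns have norm at most $(L+1)b$, because the flows preserve $B$ and fix its complement. Letting $\varepsilon\to0$ finishes the proof. ∎

### B.2 Step 2: A Consistent Estimator

Fix $E$ of radius at most $\rho$ with disjoint sets $K\oplus p_i$. For an admissible distribution, put $g_0(X)=\mathbb E[\log_0Y\mid X]$. Then $\mathcal E(f)-\mathcal E^*=\mathbb E\|\log_0f(X)-g_0(X)\|^2$.

The permuted copies of $\prod_i(K\oplus p_i)$ are disjoint. So $X\oplus E\mapsto g_0(X)$ extends to a bounded equivariant Borel map that vanishes off these copies. By Lemma 7, networks with this $E$ have risks arbitrarily close to $\mathcal E^*$. By continuity in the weights, the same holds for the networks $f^{(1)},f^{(2)},\dots$ with this $E$ and rational weights.

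We finish with the standard sieve argument [18]. Let $f_t$ minimize the empirical risk over $f^{(1)}$ and those $f^{(j)}$ with $j\le t$ and $\sup_{K^L}\|\log_0f^{(j)}\|\le\log t$. Their losses are $O(\log^2t)$. By Hoeffding's inequality, some empirical risk deviates from its mean by more than $\varepsilon$ with probability at most $2t\exp(-c\varepsilon^2t/\log^4t)$. This is summable in $t$, and every $f^{(j)}$ is eventually a candidate. The Borel–Cantelli lemma proves (i).

### B.3 Step 3: The Obstruction

Let $\varphi_p$ be the Lebesgue density of $X_1\oplus p$. As a function of $(p,z)$, it is positive and continuous on the open set $\{\|\psi_p(z)\|<M\}$ and zero elsewhere. By Fatou's lemma,
$$\omega(p,p')=\int\min\{\varphi_p,\varphi_{p'}\}$$
is lower semicontinuous. It is positive whenever the open sets $K\oplus p$ and $K\oplus p'$ meet. If $\rho<\rho_d$, compactness gives $\omega_0>0$ such that every allowed $E$ has a pair $i\ne j$ with $\omega(p_i,p_j)\ge\omega_0$.

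Put $Z=X\oplus E$ and $\varphi=\min\{\varphi_{p_i},\varphi_{p_j}\}$. The density of $(Z_i,Z_j)$ dominates the symmetric function $\varphi(z)\varphi(z')$. Exchanging $Z_i$ and $Z_j$ exchanges outputs $i$ and $j$. Apply this exchange to the $j$th term of the risk, and use
$$\|v-\log_0y_i\|^2+\|v-\log_0y_j\|^2\ge\gamma^2/2 .$$
It follows that $\mathcal E(f)\ge\omega_0^2\gamma^2/2$.

Finally, some input has $Z_i=Z_j$. Its outputs at $i$ and $j$ coincide, so one of them has error at least $\gamma/2$. ∎

## C Detailed Proof of Theorem 2

A real even function $w$ is *positive definite* if every matrix $(w(a_i-a_j))_{ij}$ is positive semidefinite. Real Fourier transforms of nonnegative integrable functions have this property. It is preserved by products and pointwise limits.

### C.1 Step 1: An Auxiliary Function

Assume $M_*<M\le1/\sqrt2$. Put $\alpha=\arcsin M$ and $\delta=-\cos4\alpha\in(0,1]$, so that $m=1+1/\delta$. With the Chebyshev polynomial $T_4(u)=8u^4-8u^2+1$, define
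$$g(\ell)=T_4\big(\cos\alpha\cosh(\ell/2)\big).$$
We also need
$$S(x)=\frac{\sin\pi x}{\pi x},\qquad H(x)=\frac{S(x)}{1-x^2},\qquad F(x)=S(x)H(x)=(1-x^2)H(x)^2 .$$
With kernel $e^{2\pi ixv}$, the functions $S$ and $H$ are the Fourier transforms of $1$ and $1+\cos2\pi v$ on $[-\frac12,\frac12]$. Consequently $H$ is positive definite, and
$$\widehat F\ge0,\qquad\widehat F(0)=F(0)=1,\qquad F(x)\le0\ \text{ for }|x|\ge1.\tag{5}$$
Also $F(x)=O(x^{-4})$, and $\widehat F$ has compact support. This $F$ is the one-dimensional function of Cohn and Elkies [14].

**Lemma 8.** *There is a nonnegative positive definite function $w$ with $w(0)=1$ and $w(\ell)g(\ell)=-\delta F(\ell/\lambda)$ for all $\ell$.*

*Proof.* Define $\tau\in(0,\pi)$ by $\cos(\tau/2)=\sin(\pi/8)/\cos\alpha$. Since $T_4(u)=8(u^2-\cos^2\frac\pi8)(u^2-\sin^2\frac\pi8)$,
$$g(\ell)=2\cos^4\alpha\,(\cosh\ell-\cosh\lambda)(\cosh\ell-\cos\tau).$$
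Therefore
$$q(\ell)=\frac{\delta(\ell^2/\lambda^2-1)}{g(\ell)}$$
extends to a positive continuous function. It has $q(0)=1$ because $g(0)=-\delta$. The function $w(\ell)=H(\ell/\lambda)^2q(\ell)$ is nonnegative and satisfies both identities. It remains to show that $q$ is positive definite.

Apply Euler's product for $\sinh$ to $\cosh\ell-\cosh v=2\sinh\frac{\ell+v}2\sinh\frac{\ell-v}2$, once with $v=\lambda$ and once with $v=i\tau$. With $b_n=2\pi n$, this gives
$$\frac1{q(\ell)}=\prod_{n\ge1}\frac{(b_n^2+(\ell-\lambda)^2)(b_n^2+(\ell+\lambda)^2)}{(b_n^2+\lambda^2)^2}\ \prod_{n\in\mathbb Z}\Big(1+\frac{\ell^2}{(b_n-\tau)^2}\Big).$$
For $n\le0$, the reciprocal of the $n$th factor in the second product is the characteristic function of a Laplace distribution.

For $n\ge1$, pair the $n$th factors of the two products. For $x\ge0$, set
$$k_n(x)=e^{-(b_n-\tau)x}\int_0^xe^{-\tau y}\sin(\lambda y)\,dy .$$
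This integrable function is nonnegative, since integration by parts gives
$$\lambda\int_0^xe^{-\tau y}\sin(\lambda y)\,dy=e^{-\tau x}(1-\cos\lambda x)+\tau\int_0^xe^{-\tau y}(1-\cos\lambda y)\,dy .$$
By Fubini's theorem,
$$\int_0^\infty e^{-i\ell x}k_n(x)\,dx=\frac\lambda{(b_n-\tau+i\ell)(b_n+i(\ell-\lambda))(b_n+i(\ell+\lambda))}.$$
The squared modulus of this expression is a positive multiple of the reciprocal of the paired factors. It is also the Fourier transform of the autocorrelation of $k_n$, which is nonnegative. Thus $q$ is a pointwise limit of products of positive definite functions. ∎

### C.2 Step 2: Lower Bounds

Suppose the sets $K\oplus p_i$ are disjoint. Let $p_i$ have radius $a_i\in[0,\rho]$ and unit direction $\xi_i$, and let $\theta_{ij}$ be the angle between $\xi_i$ and $\xi_j$.

*Part (c).* For $i\ne j$, Lemma 6(i) gives
$$1/\sqrt2\le\cos(\theta_{ij}/4)\le\cos\alpha\cosh\tfrac{a_i-a_j}2 .$$
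As $T_4$ increases on $[1/\sqrt2,\infty)$, we get $\langle\xi_i,\xi_j\rangle\le g(a_i-a_j)$. The Schur product theorem and Lemma 8 yield
$$0\le\sum_{i,j}w(a_i-a_j)\langle\xi_i,\xi_j\rangle\le L+\sum_{i\ne j}(wg)(a_i-a_j)=(1+\delta)L-\delta\sum_{i,j}F\Big(\frac{a_i-a_j}\lambda\Big).$$

Put $P=1+\rho/\lambda$. If $|x|\le\rho/\lambda$ and $n\ne0$, then $|x+nP|\ge1$. So (5) gives $F(x)\ge\sum_{n\in\mathbb Z}F(x+nP)$. By Poisson summation,
$$\sum_{i,j}F\Big(\frac{a_i-a_j}\lambda\Big)\ge\frac1P\sum_{k\in\mathbb Z}\widehat F\Big(\frac kP\Big)\Big|\sum_je^{2\pi\mathrm ika_j/(\lambda P)}\Big|^2\ge\frac{L^2}P .$$
Hence $L\le(1+1/\delta)P=mP$, which is (2).

*Part (d).* We have $\Delta(\kappa,\pi)=M^2$. Since $\theta_{ij}\le\pi$, Lemma 6(i) forces $|a_i-a_j|\ge\kappa$ for $i\ne j$. Hence $\rho\ge\kappa(L-1)$.

*Part (b).* Fix an integer $A\ge1$ and put $\varepsilon=\cosh^{-2}(2A)\ge e^{-4A}$. For distinct $i,j$ with $a_i,a_j\in[A-1,A]$, apply (3) to the point $z$ used in Lemma 6(i). Disjointness gives
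$$M_*^2\le\tfrac14(a_i-a_j)^2+(1-\varepsilon)\sin^2(\theta_{ij}/4).$$
If also $(a_i-a_j)^2\le2M_*^2\varepsilon$, then $\sin^2(\theta_{ij}/4)\ge M_*^2(1+\varepsilon/2)$. Therefore $\langle\xi_i,\xi_j\rangle\le-c\varepsilon$ for an absolute constant $c>0$.

At most $1+1/(c\varepsilon)$ unit vectors can have these pairwise inner products, as one sees by expanding the squared norm of their sum. The interval $[A-1,A]$ is covered by $O(\varepsilon^{-1/2})$ intervals of length $M_*\sqrt{2\varepsilon}$. So it contains the radii of $O(\varepsilon^{-3/2})=O(e^{6A})$ encodings. Summing over $A\le\rho+1$ gives $L=O(e^{6\rho})$.

### C.3 Step 3: Matching Constructions

*Part (a).* Choose $\theta_0$ with $4\arcsin M<\theta_0<\pi/2$. For $d\ge C(M)\log L$, there are $L$ unit vectors with pairwise angles at least $\theta_0$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Since $\Delta(0,\theta_0)>M^2$, Lemma 6(ii) applies when all encodings have these directions and one sufficiently large radius depending only on $M$.

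*Part (b).* Let $N=\lceil L^{1/3}\rceil$. Take $N$ centred regular simplices in mutually orthogonal subspaces, each with $N^2$ unit vertices. Use the vertices of the $j$th simplex as directions at radius $A+j/N$. Within a simplex the angles are at least $\pi/2+N^{-2}$. Between simplices the angle is $\pi/2$ and the radial gap is at least $1/N$. In both cases $\Delta\ge M_*^2+c/N^2$. Lemma 6(ii) applies with $A=\frac12\log N+O(1)=\frac16\log L+O(1)$.

For the remaining parts, we remove the error term in Lemma 6(ii) at bounded cost.

**Lemma 9.** *Let $0\le\ell_1\le\ell_2\le\cdots$ satisfy $\liminf_n\ell_n/n>0$. Let $\xi_n\in\mathbb R^d$ be unit vectors with angles $\theta_{nk}$, and suppose $\Delta(\ell_k-\ell_n,\theta_{nk})\ge M^2$ for all $n<k$. Then $\rho_d(L,M)\le\ell_L+A$, where $A$ depends only on $M$ and the sequence $(\ell_n)$.*

*Proof.* Use the directions $\xi_n$ and the radii $a_n=A+\ell_n-1/n$, with $A\ge1$. For $k>n$, we have $a_k-a_n\ge\ell_k-\ell_n+\frac1{n(n+1)}$. Since $\cosh(u+v)\ge\cosh u\cosh v$ for $u,v\ge0$,
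$$\Delta(a_k-a_n,\theta_{nk})\ge M^2+(1-M^2)\tanh^2\frac1{2n(n+1)}.$$
The last term is of order $n^{-4}$, whereas $e^{-4\ell_n}$ decays exponentially. For large $A$, it therefore exceeds $4e^{2R-4a_n}$ for every $n$. Apply Lemma 6(ii). ∎

*Part (c).* Put $N=\lceil2R/\lambda\rceil$ and choose $N$ mutually orthogonal subspaces of dimension $\lfloor m\rfloor-1$. At level $\ell=j\lambda$, for $j\ge0$, place a centred regular simplex with $\lfloor m\rfloor$ unit vertices in subspace number $j\bmod N$. There are three kinds of pairs.

- Within a level, $\cos\theta=-1/(\lfloor m\rfloor-1)\le\cos4\alpha$, so $\Delta\ge\sin^2\alpha=M^2$.
- In different subspaces, $\Delta\ge\Delta(\lambda,\pi/2)=M^2$.
- At different levels in the same subspace, $\Delta\ge\Delta(2R,0)=M^2$.

Lemma 9 gives $\rho_d\le\lambda L/\lfloor m\rfloor+O_M(1)$.

*Part (d).* Take $\ell_n=n\max\{\kappa,R\}$ and $\xi_n=(-1)^n\xi$. Consecutive points have $\Delta\ge\Delta(\kappa,\pi)=M^2$, and all other pairs have $\Delta\ge\Delta(2R,0)=M^2$. Lemma 9 gives the upper bound. Finally, $\kappa\ge R$ means $M^2/(1-M^2)\ge(1-M^2)^{-1/2}$, which is $M^4+M^2\ge1$. ∎

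## D Detailed Proof of Theorem 3

In this appendix, constants $C$ depend only on $d$ and $M$. Fix encodings of radius at most $\rho$, and write $Z_j=X_j\oplus p_j$ and $S_j=K\oplus p_j$.

### D.1 Step 1: Grouping the Positions

Let $\nu$ be the measure $z_0^{-d}\,d\hat z$.

**Lemma 10.** *The density of $Z_j$ with respect to $\nu$ lies in $[1/C,C]$ on $S_j$. The positions can be partitioned into at most $C(1+\rho)$ groups $I$ such that*
$$\nu\Big(\bigcap_{j\in I}S_j\Big)\ge\frac1C,\qquad\nu\Big(\bigcup_{j\in I}S_j\Big)\le C .$$

*Proof.* The derivative of $x=\psi_p(z)$ with respect to $\hat z$ is $(\mathrm{Id}-x\hat z^\top/z_0)/(z_0+p_0)$. On $K\oplus p$, the density is therefore
$$\frac1{\operatorname{vol}K}\Big(1-\frac{\langle x,\hat z\rangle}{z_0}\Big)\Big(\frac{z_0}{z_0+p_0}\Big)^d .$$
Here $|\langle x,\hat z\rangle|\le Mz_0$, and (4) gives $e^{-2R}\le z_0/p_0\le e^{2R}$. This proves the first claim.

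Each encoding lies in a shell $2^k\le p_0<2^{k+1}$ with $0\le k\le3\rho$. Cut each shell into at most $C$ pieces of diameter at most $2^kM/4$ in the coordinate $\hat p$, and group the positions by piece. The union of the $S_j$ in a group lies in $\{e^{-2R}2^k\le z_0\le e^{2R}2^{k+1}\}$, which has $\nu$-measure at most $C$.

Fix an encoding $p$ of the group, and let $p'$ be any other. If $\|\psi_p(z)\|<M/2$, then
$$\|\hat z-\hat p'\|<\tfrac{3M}4(z_0+p_0),\qquad z_0+p_0'\ge\tfrac34(z_0+p_0),$$
so $z\in K\oplus p'$. These points $z$ have probability $2^{-d}$ under the law of $X_1\oplus p$. Hence they have $\nu$-measure at least $1/C$. ∎

### D.2 Step 2: Bounding the Explained Variance

Fix $f\in\mathcal G_\rho$ with these encodings and finite risk. Fix a position $j$, put $i=j+1$, and let $G=\log_0f(X)_i$. As a function of $Z$, it is symmetric in the variables $(Z_k)_{k\ne i}$. Let $I$ be the group of $j$, and set
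$$\Omega=\bigcap_{k\in I}S_k,\qquad N(z)=\#\{k\in I:z\in S_k\}.$$
Define the Hoeffding projections
$$\Gamma(Z_j)=\mathbb E[G\mid Z_j],\qquad r_k(Z_j,Z_k)=\mathbb E[G\mid Z_j,Z_k]-\Gamma(Z_j)\quad(k\ne j).$$
By independence, the $r_k$ are orthogonal and $\mathbb E\langle G,r_k\rangle=\|r_k\|_2^2$. Bessel's inequality gives $\sum_k\|r_k\|_2^2\le\|G\|_2^2$.

Let $k\in I\setminus\{i,j\}$. By the symmetry of $G$, for almost all $z,z'\in S_j\cap S_k$,
$$\Gamma(z)-\Gamma(z')=r_k(z',z)-r_k(z,z').$$
Let $\bar\Gamma$ be the $\nu$-average of $\Gamma$ on $\Omega$. Average over $z'\in\Omega$, and use Jensen's inequality and Lemma 10 to obtain
$$\int_{S_j\cap S_k}\|\Gamma-\bar\Gamma\|^2\,d\nu\le C\|r_k\|_2^2 .$$
For $k\in\{i,j\}$, the same integral is at most $C\|G\|_2^2$. Summing over $k\in I$ gives
$$\int_{S_j}\|\Gamma-\bar\Gamma\|^2N\,d\nu\le C\|G\|_2^2 .$$

The target $\log_0X_j$ is a bounded function of $Z_j$ with mean zero. By the Cauchy–Schwarz inequality,
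$$\mathbb E\langle G,\log_0X_j\rangle=\mathbb E\langle\Gamma(Z_j)-\bar\Gamma,\log_0X_j\rangle\le\sqrt{\beta_j}\,\|G\|_2,\qquad\beta_j=C\int_{S_j}\frac{d\nu}N .$$
Therefore
$$\mathbb E\|G-\log_0X_j\|^2\ge\sigma^2-2\sqrt{\beta_j}\|G\|_2+\|G\|_2^2\ge\sigma^2-\beta_j .$$
Within each group, $\sum_{j\in I}\beta_j=C\nu(\bigcup_{j\in I}S_j)\le C$. Summing over the groups proves $\mathcal E(f)\ge L\sigma^2-C(1+\rho)$.

### D.3 Step 3: Attaining the Bound

Let $n=\lfloor\rho/(2R)\rfloor$. If $n\ge L-1$, then $\rho\ge\rho_d$, and the infimum of the risk is zero by Theorem 1(i).

Otherwise, give $p_i$ radius $2Ri$ for $i\le n$, and put all other encodings at the origin. By (4), for each $i\le n$, the token $Z_i$ is the only one in $S_i$. Define an equivariant map as follows. At a token in $S_i$, with $2\le i\le n$, it returns $\psi_{p_{i-1}}(z)$ if $S_{i-1}$ contains exactly one token $z$. In every other case it returns $0$.

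This map takes values in $K^L$ and has risk at most $(L-n+1)\sigma^2$. Lemma 7 now gives the first inequality of the theorem. The middle inequality follows from $\mathcal T_\rho^{h,s,r}\subset\mathcal G_\rho$. Taking $\rho=\rho_d$ gives $L\sigma^2/C-1\le\rho_d\le2R(L-1)$. ∎

## E Proof of Proposition 4

Steps 2 and 3 of Appendix B use only that the encoding acts by diffeomorphisms of $\mathbb D$ that depend smoothly on $p$. They therefore apply to $x\mapsto p\oplus x$.

These maps are isometries of the metric $\operatorname{dist}(x,y)=a((-x)\oplus y)$, which is half the hyperbolic distance of curvature $-1$ [16]. So $p\oplus K$ is the open metric ball of radius $R$ about $p$. A ball of radius $\rho$ has volume proportional to $V(\rho)=\int_0^{2\rho}\sinh^{d-1}u\,du$, which is of order $e^{2(d-1)\rho}$ for large $\rho$.

Disjointness forces $LV(R)\le V(\rho+R)$. Conversely, a maximal $2R$-separated subset of the ball of radius $\rho$ has at least $V(\rho)/V(2R)$ points. Together these prove the formula for $\rho_d^{\rm left}$.

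Finally, for $d\ge C\log L$, choose $L$ directions with pairwise angles at least $\pi/3$ and place all encodings at radius $A$. The hyperbolic law of cosines gives $\cosh(2\operatorname{dist}(p_i,p_j))\ge1+\frac12\sinh^22A$. This is at least $\cosh4R$ for some $A$ depending only on $M$. ∎
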